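\documentclass[prb,onecolumn]{revtex4}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{Superexponentially Many Stable Equilibria of the Uniform Planar Charged Pendulum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many stable equilibria a charged composite pendulum has. The pendulum is planar, its $N$ equal segments may cross one another, and its hinges carry equal masses and equal nonzero charges. Gravity and repulsion both favor the straight state. Nevertheless, for large $N$ there are at least $(\log N)^{cN}$ stable equilibria, whatever the strength of gravity, zero included. For sufficiently weak charge (at fixed $N$ and nonzero gravity) there are at least $c^N N!$. In these states the chain is wound into figure-eight coils which its own tension locks. In the scaling of Feinberg and Riser, the limiting density of modes about our coiled states vanishes on the frequency scale of the straight pendulum.
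\end{abstract}

\maketitle

{\it Introduction.} A vibration spectrum belongs to a mechanical system together with one of its stable equilibria, that is, a critical point of the potential at which the Hessian is positive definite. For a system with many degrees of freedom it is therefore natural to ask how many such points there are. In liquids and glasses the number of geometrically distinct ones is expected to grow exponentially with the size of the system \cite{Stillinger}.

A freely jointed chain of like charges would seem to lie at the other extreme. Feinberg and Riser \cite{FR,FR2} used such a chain, suspended in gravity, as their concrete example of a highly connected system. They took the vertical configuration to be its stable equilibrium, and found numerically that the density of modes about it tends to a nonzero constant at zero frequency. That configuration minimizes the Coulomb and gravitational energies simultaneously, and without charge it is the only local minimum. Moreover, by the carpenter's rule theorem \cite{CDR}, repulsion alone straightens every planar chain which does not touch itself, a fact exploited in \cite{CDIO}.

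Some exceptions to this picture are known in related models. Khimshiashvili, Panina and Siersma \cite{KPS} found numerically a closed four-bar charged linkage with two local minima. Closest to the present work are the simulations and scaling arguments of Dommersnes, Kantor and Kardar \cite{DKK} for charged chains of hard spheres in space. There the Coulomb tension, of order $\log N$, pulls a knot tight and makes it long-lived. We shall use the same tension, although our chain has neither thickness nor knots. We know of no earlier lower bound growing with $N$ for the number of stable states of a uniform chain of point charges. In this Letter we prove that for the uniform planar pendulum of \cite{FR} this number grows faster than any exponential.

{\it Charged Pendula.} Consider $N$ massless rigid segments of length $l$, moving in a vertical plane about a fixed pivot. Each of the $N+1$ hinges, including the pivot and the free end, carries a charge $Q>0$, and each moving hinge has mass $\mu$. As in \cite{FR}, the angles $\theta_k$ to the downward vertical are unrestricted, so segments may cross. We identify the plane with $\mathbb C$, with the real axis pointing down. In units of $l$ and $Q^2/l$, the hinges are at $r_k=\sum_{j\le k}e^{i\theta_j}$, and the potential is
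\begin{equation}\label{E}
E=\sum_{0\le j<k\le N}\frac1{|r_j-r_k|}-\gamma\re R,\qquad R=\sum_k r_k,\qquad \gamma=\frac{\mu g l^2}{Q^2}\ge0 .
\end{equation}
Let ${\cal N}(N,\gamma)$ be the number of critical points of $E$ with positive definite Hessian. For $\gamma=0$, both the count and the positivity are understood modulo rigid rotations. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

\begin{theorem}\label{all}
There is an absolute constant $N_0$ such that for all $N\ge N_0$ and all $\gamma\ge0$,
\[
{\cal N}(N,\gamma)\ge \tau^{cN},\qquad \tau=\min(N,\ \gamma N+\log N).
\]
\end{theorem}

Thus a free chain, which has no parameter besides $N$, has at least $(\log N)^{cN}$ stable shapes. At fixed $\gamma>0$ and large $N$ the bound becomes $N^{cN}$. For weak charge we can be more precise.

\begin{theorem}\label{weak}
For every $N$ there is $\gamma_0(N)$ such that ${\cal N}(N,\gamma)\ge c^N N!$ for $\gamma\ge\gamma_0(N)$.
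\end{theorem}

There are at most $2^N(N+1)!$ ways to fold the chain along the vertical and to order, from left to right, the hinges which land at equal heights. The proof realizes $c^NN!$ of them, so at most an exponential factor is lost to the requirement of stability.

{\it Weak Charge and the Simplest Coil.} The mechanism is most easily seen as $\gamma\to\infty$ at fixed $N$. Choose the signs $\sigma_k$ of $\cos\theta_k$, call $\sigma_1+\dots+\sigma_k$ the {\em level} of hinge $k$, and put $\sin\theta_k=\gamma^{-1/3}(x_k-x_{k-1})$ with $x_0=0$. Taylor expansion shows that $\gamma^{-1/3}(E-{\rm const})$ converges to
\begin{equation}\label{reduced}
\frac12\sum_{k=1}^N\sigma_k(N+1-k)(x_k-x_{k-1})^2+\sum_{\substack{j<k\\ \text{same level}}}\frac1{|x_j-x_k|},
\end{equation}
in $C^2$ on compact sets avoiding the singularities. By the implicit function theorem, each nondegenerate local minimum of \eqref{reduced} gives a stable equilibrium for all large $\gamma$.

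For example, take $N=7$ and reverse only the second segment. Put $\alpha=x_2-x_0>0$ and $\beta=x_1-x_3>0$. The other variables enter through a positive definite quadratic form, and eliminating them leaves
\[
\tfrac1{12}\left(5\beta^2+70\alpha\beta-7\alpha^2\right)+\alpha^{-1}+\beta^{-1}.
\]
At fixed $v=\beta/\alpha\in[\frac12,1]$ this has a nondegenerate minimum in $\alpha$, whose cube is proportional to $(5v^2+70v-7)(1+1/v)^2$. The derivative of the latter is a positive multiple of $5v^3+35v^2-35v+7$, which passes from negative to positive at a simple root in $(\frac12,1)$. Hence seven weakly charged segments already have a stable state in which one segment stands upside down. The term $\alpha\beta$ is responsible: through the tension, each pair of repelling charges holds the other pair together.

To obtain many states we let the chain run through this figure eight $m$ times. A {\em coil} consists of $4m$ consecutive hinges $p=1,\dots,4m$, joined by segments pointing alternately down and up, starting with down. The odd hinges form an upper {\em row} and the even hinges a lower row. Let $x_p$ be their transverse positions, and let $W(x)$ be the sum of $|x_p-x_{p'}|^{-1}$ over pairs in the same row. With indices modulo $4m$, define
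\begin{equation}\label{q}
q(x)=\frac12\sum_{p=1}^{4m}(-1)^{p+1}(x_{p+1}-x_p)^2=\sum_{p=1}^{4m}(-1)^px_px_{p+1}.
\end{equation}
Both $W$ and $q$ are invariant under translation of either row separately.

We place the hinges $p\equiv1,2,3,0 \pmod 4$ in the left half of the upper row, the right half of the lower row, the right half of the upper row and the left half of the lower row, respectively. Thus each hinge has one cyclic neighbor in each half of the opposite row. Measuring positions in each row from a point between its halves, we see that every term of the last sum in \eqref{q} is positive. Within each half we number the hinges from the outside inwards by their {\em rank}, $\rk(p)\in\{1,\dots,m\}$. We call the resulting ordering {\em admissible} if
\begin{equation}\label{adm}
\rk(p\pm1)\le 1.1\rk(p)+3\qquad\text{for all $p$ modulo $4m$.}
\end{equation}

There are at least $(cm)^{4m}$ admissible orderings. To see this, let $k_1,\dots,k_m$ be the list $1,3,5,\dots,6,4,2$. For $\nu=1,\dots,4$ let $\pi_\nu$ be any permutation of $\{1,\dots,m\}$ preserving each block $[1.04^i,1.04^{i+1})$. Then $\rk(4s-4+\nu)=\pi_\nu(k_s)$ satisfies \eqref{adm}. Let $b_1,b_2,\dots$ be the sizes of the blocks, starting from the one containing $m$. The multinomial theorem gives $m!/\prod b_i!\le2^{\sum ib_i}$, and $\sum ib_i\le\sum_{k\le m}[2+\log_{1.04}(m/k)]\le Cm$. So there are $\prod b_i!\ge(cm)^m$ choices for each $\pi_\nu$.

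{\it A Single Row of Charges.} The form $q$ is indefinite, so the stability of a coil must come from the stiffness of its rows. For one row $x_1>\dots>x_n$, with mean $\bar x$ and energy $W=\sum_{i<j}(x_i-x_j)^{-1}$, define for $1\le k<n$
\[
P_k(x)=\sum_{i\le k<j}\frac1{(x_i-x_j)^2},\qquad H_k(x)=\sum_{i\le k}(x_i-\bar x)>0 .
\]
Here $P_k$ is the total force across the $k$th gap.

\begin{lemma}\label{row}
(a) If $t>0$ and $P_k(y)\le t^2P_k(x)$ for all $k$, then $H_k(x)\le tH_k(y)$ for all $k$.
(b) On vectors of zero mean, $\nabla^2W(x)\ge2\min_kP_k(x)/H_k(x)$.
\end{lemma}

The proof combines the standard monotonicity argument for Markov generators \cite{KK} with the homogeneity identity behind the breathing mode of trapped ions \cite{James}.

\begin{proof}
Let $\cal L$ be the average of $\nabla^2W$ along the straight path from $y$ to $x$. Then $({\cal L}v)_i=\sum_jc_{ij}(v_i-v_j)$, where $c_{ij}=c_{ji}>0$ decreases when one index moves away from the other. Let $\chi_k$ be the indicator of $\{1,\dots,k\}$. The entry $({\cal L}\chi_k)_i$ equals $\sum_{j>k}c_{ij}$ for $i\le k$ and $-\sum_{j\le k}c_{ij}$ for $i>k$, and it increases with $i$ in each range. Hence ${\cal L}\chi_k=\sum_{s<n}A_{ks}\chi_s+{\rm const}$, with $A_{ks}\le0$ for $s\ne k$. The eigenvalues of $A$ are those of $\cal L$ on vectors of zero mean, and are positive. Therefore $A^{-1}=\int_0^\infty e^{-uA}du$ has nonnegative entries.

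Since $P_k=-\chi_k\cdot\nabla W$, we have $P(x)-P(y)=A[H(y)-H(x)]$. This proves (a) for $t=1$, and replacing $y$ by $ty$ proves it in general. For (b), take $y=x$. Euler's identity ${\cal L}x=-2\nabla W$ reads $AH=2P$. If $Av=\lambda v$ with $v\neq0$ real, normalize $v$ so that $v\le H$, with equality at some $k$. Then $\lambda H_k=(Av)_k\ge(AH)_k=2P_k$.
\end{proof}

{\it Stability of a Coil.} We now show that every admissible ordering is stable under uniform tension, and remains so when the tension varies slightly.

\begin{lemma}\label{coil}
There are absolute constants $m_0,\delta_0>0$ with the following property. Let $m\ge m_0$. Let $\Psi$ be a quadratic form, invariant under translation of either row, whose Hessian matrix satisfies $\sum_{p'}|\Psi_{pp'}|\le\delta_0$ for all $p$. Then for each admissible ordering, $F=W+q+\Psi$ has a critical point with that ordering, with row widths at most $m$ and gaps at least $1/m$, at which $\nabla^2F\ge0.4$ on vectors with zero mean in each row.
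\end{lemma}

\begin{proof}
Put $w=(m\log m)^{1/3}$ and $n=2m$. Minimize $F$ over configurations with the given ordering, zero row means, and row widths at most $\Lambda w$. The minimum exists because $W$ diverges at collisions. We shall choose first $\Lambda\ge1$, then $\delta_0\le\Lambda^{-2}$, then $m_0$. The constants $c,C$ do not depend on $\Lambda$.

We have $q\ge0$ and $|\Psi|\le2mw^2$. Comparison with equally spaced rows of width $w$ thus gives $W\le Cmw^2$ at the minimum. Now, $\nu$ ordered charges in an interval of length $D$ satisfy $\sum_i(x_i-x_{i+s})\le sD$. By the Cauchy--Schwarz inequality their energy is at least $\sum_{s<\nu}(\nu-s)^2/(sD)\ge c\nu^2\log\nu/D$. Let $D_k$ be the distance between the two hinges of rank $k$ in a row, and let $S_k=D_1+\dots+D_k$. It follows that
\begin{equation}\label{wide}
D_k\ge cw\quad(k\le m/2),\qquad S_k\ge ckw\quad(k\le m).
\end{equation}

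The form $q$ pushes each hinge inwards with a force equal to the distance between its two cyclic neighbors. Let $B_k$ be the sum of these forces over the outermost $k\le m$ hinges on the right of a row; the left side is treated by reflection. With primes referring to the opposite row,
\begin{equation}\label{load}
B_k\le S_k',\qquad B_k\ge0.8\,S'_k\quad(k\ge40),\qquad B_k\ge kD'_{50}\quad(k<40).
\end{equation}
The first bound holds because these hinges have $k$ distinct neighbors in each opposite half. For $k\ge40$, by \eqref{adm}, the neighbors include all hinges of rank up to $k'=\lfloor(k-3)/1.1\rfloor\ge0.8k$, and $S'_{k'}\ge(k'/k)S'_k$. For $k<40$ all the neighbors have rank below $50$.

Moving the outermost $k$ hinges inwards respects the width constraint. Hence, for small $\delta_0$,
\begin{equation}\label{press}
P_k\ge B_k-k\delta_0\Lambda w\ge ckw\qquad(k\le m),
\end{equation}
and likewise from the left. Compare the row with $y_i=\sqrt{n+1-i}-\sqrt i$. If $i\le k<j=i+s$, then $(y_i-y_j)^{-2}\le4(k+s)/s^2$, and there are at most $\min(k,s)$ such pairs for each $s$. By this and symmetry, $P_k(y)\le8\min(k,n-k)(1+\log n)$. Lemma~\ref{row}(a) with $t^2=C\log m/w$ gives $H_1\le t\sqrt n\le Cw$, for each row and for its mirror image. So the widths are at most $Cw$. We fix $\Lambda$ larger than this $C$. The constraint is then inactive, and the minimizer is a critical point, with $|P_k-B_k|\le k\delta_0\Lambda w$.

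The $k$th gap $\alpha_k$ satisfies $\alpha_k^{-2}\le P_k\le nk\,\alpha_k^{-2}$. Since $P_k\le Cmw$, the left inequality gives $\alpha_k\ge1/m$. By \eqref{press}, the right one gives $\alpha_k\le Cw/\sqrt{\log m}$. Thus $D_{50}\ge0.8D_1$ for large $m$, and $B_k\ge0.8S'_k$ for all $k\le m$. Using \eqref{wide} and decreasing $\delta_0$, we obtain
\begin{equation}\label{balance}
0.79\,S'_k\le P_k\le1.01\,S'_k .
\end{equation}
Note that $S_k=H_k(x)+H_k(\tilde x)$, where $\tilde x$ is the mirror image of the row $x$. This expression is symmetric under $k\to n-k$, so with it as a definition \eqref{balance} holds for all $k<n$.

Finally, let $\Gamma$ be the largest ratio $H_k(x)/H_k(y)$, where $k<n$ and $x,y$ range over the two rows and their mirror images. By \eqref{balance}, all the corresponding ratios of the $P_k$ are at most $1.28\,\Gamma$. Lemma~\ref{row}(a) gives $\Gamma^2\le1.28\,\Gamma$, so $\Gamma\le1.28$. Therefore $P_k/H_k\ge2(0.79)/1.28>1.23$, and Lemma~\ref{row}(b) gives $\nabla^2W\ge2.46$. Since $\|\nabla^2q\|\le2$ and $\|\nabla^2\Psi\|\le\delta_0$, the lemma follows.
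\end{proof}

\begin{proof}[Proof of Theorem~\ref{weak}]
Fix a small constant $b>0$ and work down from the pivot. When $K$ segments remain, form a coil with $m=\lfloor bK\rfloor$ and follow it by one downward segment. Stop when $\lfloor bK\rfloor<m_0$, and let the remaining $O(1)$ segments hang down. In terms of the increments $x_k-x_{k-1}$, \eqref{reduced} splits into positive squares and one independent function for each coil.

The segments of a coil have weights $(K+1-2m)t_p$, where $t_p$, $1\le p<4m$, decreases linearly from $1+\delta$ to $1-\delta$, and $\delta\le4b$. After rescaling $x$, its function is a positive multiple of $W+\frac12\sum_{p<4m}(-1)^{p+1}t_p\Delta_p^2$, with $\Delta_p=x_{p+1}-x_p$. Summation by parts gives
\[
X:=\sum_{p<4m}t_p\Delta_p=x_{4m}-x_1+v\cdot x,\qquad \sum_p|v_p|=4\delta .
\]
The function therefore equals $W+q+\Psi+\frac12X^2$, where
\[
\Psi=\frac12\sum_{p<4m}(-1)^{p+1}(t_p-1)\Delta_p^2-(x_{4m}-x_1)\,v\cdot x-\frac12(v\cdot x)^2 .
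\]
Since $\sum(-1)^{p+1}t_p=1$, translating the lower row by $s$ adds $s$ to $X$ and $sX+s^2/2$ to the function. So $\Psi$ is invariant under this translation, and also under translation of both rows. Its Hessian obeys the bound in Lemma~\ref{coil} if $b$ is small. That lemma, with $X=0$, supplies a nondegenerate minimum for each admissible ordering.

A coil and its following segment use $4m$ segments and offer $(cm)^{4m}$ choices. Each of these segments $k$ satisfies $m\ge b(N+1-k)/2$. Multiplying over the coils gives at least $c^NN!$ distinct minima.
\end{proof}

{\it Self-Locking at Arbitrary Gravity.} For Theorem~\ref{all} the tension may have to be supplied by the charges themselves. All coils then interact, and the long-wavelength bending modes are soft. We control these modes by a maximum principle, which rests on the sign structure of the Coulomb Hessian noted in \cite{FR} for the straight chain.

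Let $m=\lfloor\tau^a\rfloor$, where $0<a\le1/4$ is an absolute constant to be fixed, and let $J=\lfloor N/(4m+4)\rfloor$. Form $J$ consecutive coils, with arbitrary admissible orderings, each followed by one downward segment. Divide the remaining segments as evenly as possible into two straight ends. Call each coil and each single segment a {\em unit}. For large $N$ the number $L$ of units satisfies $N/m\le6J\le L\le7J$. Unit $j$ joins levels $j-1$ and $j$. All levels occupied by coils lie in $I=[L/4,3L/4]\cap\mathbb Z$, and no two coils share a level. Put
\[
T=\gamma N+\log N,\qquad \epsilon=T^{-1/3},\qquad\kappa=\tau^{-1/6},\qquad\eta=\epsilon/\kappa\le\kappa .
\]
We write $X\lesssim Y$, or $X=O^*(Y)$, if $|X|\le m^CY$. Only finitely many exponents $C$ will occur, none depending on $a$. We choose $a$ so small that every $O^*(\kappa)$ below tends to zero as $N\to\infty$, uniformly in $\gamma$.

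As coordinates we use the angle $\phi_j$ of the chord joining the ends of unit $j$ and, for a coil, the displacements $x^j=(x_p)$ transverse to its chord, with $x_1=x_{4m}=0$. In the frame of the chord, hinge $p$ is at
\[
\rho_p=\sum_{s<p}(-1)^{s+1}\sqrt{1-(x_{s+1}-x_s)^2}+ix_p .
\]
The chord has length $\ell_j=\rho_{4m}=1-q(x^j)+O^*(\|x^j\|^4)$. For a single segment $\ell_j=1$. A hinge on level $\lambda$ is at $\sum_{j\le\lambda}e^{i\phi_j}\ell_j$, plus, if it belongs to coil $j$, $e^{i\phi_j}$ times an {\em offset}. The offset is $\rho_p$ for odd $p$ and $\rho_p-\ell_j$ for even $p$. It vanishes at $x^j=0$, and its real part is even in $x^j$.

Let $\tilde E$ be \eqref{E} with $\re R$ replaced by $|R|$. It is rotation invariant, and
\begin{equation}\label{rot}
E=\tilde E+\gamma|R|\,(1-\cos\arg R).
\end{equation}
So a minimum of $\tilde E$ which is nondegenerate modulo rotations, and has $R\ne0$, becomes a stable equilibrium when rotated to make $R>0$. Write $\tilde E=E_{\rm near}(x)+E_{\rm far}(\phi,x)$, where $E_{\rm near}$ contains the pairs on equal levels. Every term of $E_{\rm far}$ is a function $G(Z)$ of a sum
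\[
Z=\sum_je^{i\phi_j}(n_j\ell_j+\zeta_j),
\]
where $\zeta_j$ is a signed sum of offsets of coil $j$. Put $d=\sum_jn_j$. The terms are of two kinds. For a pair of hinges on levels $\lambda<\lambda'$, we have $G=1/|Z|$, $n_j$ is the indicator of $\lambda<j\le\lambda'$, and we set $f=d^{-2}$. For gravity, $G=-\gamma|Z|$, $n_j$ is the number $M_j$ of hinges on levels $\ge j$, and we set $f=\gamma$. Let $e_j=1$ if $j$ is a coil containing a hinge involved in the term, and $e_j=0$ otherwise. Thus $\sum_je_j\le2d$. With $\sum'$ denoting the sum over all terms, define
\[
T_j={\sum}'fn_j,\quad Y_j={\sum}'fe_j,\quad U_{jk}={\sum}'\frac fd\,n_jn_k,\quad V_{jk}={\sum}'\frac fd(\epsilon n_j+e_j)(n_k+e_k).
\]
Physically, $T_j$ is the tension in unit $j$ of the flat folded chain.

\begin{lemma}\label{sums}
For every coil $j$,
\begin{equation}\label{s1}
T\lesssim T_j\lesssim T,\qquad Y_j\lesssim\kappa^6T,\qquad\sum_kV_{jk}\lesssim\kappa T .
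\end{equation}
For all units $j\ne k$, and with $U_j^{\min}=\min_{i\in I,\,i\ne j}U_{ji}$,
\begin{equation}\label{s2}
{\sum}'\frac fd(n_j+e_j)(n_k+e_k)\lesssim U_{jk},\qquad {\sum}'f\Big(e_j+\frac{n_j}d\sum_ie_i\Big)\lesssim L\,U_j^{\min}.
\end{equation}
\end{lemma}

\begin{proof}
Each level holds between $1$ and $2m$ hinges. For $j\in I$, the sum of $d^{-2}$ over $\lambda<j\le\lambda'$ is of order $\log N$, and $L/4\le M_j\le N$. This gives the first claim. Next, $Y_j\lesssim1+\gamma\le2T/\tau$ and $\sum_kV_{jk}\le3(\epsilon T_j+Y_j)$, which completes \eqref{s1}.

In the first sum in \eqref{s2}, the gravity term has $e_j\le n_j$. A pair contributes only if $\lambda\le j,k\le\lambda'+1$. In that case the levels $\max(\lambda-1,0)$ and $\min(\lambda'+1,L)$ contribute at least $(3d)^{-3}$ to $U_{jk}$, and each pair of levels arises in this way from at most four pairs of levels.

In the second sum, gravity contributes at most $3\gamma M_j$. Its contribution to $LU_{ji}$, for $i\in I$, is at least $\gamma M_jL/(4N)\ge\gamma M_j/(4m)$. For the pairs, put $h=\min(j,L+1-j)$. They contribute at least $\min(i,j)(L+1-\max(i,j))/L^2\ge h/(4L)$ to $LU_{ji}$. Their contribution to the left side is $\lesssim\sum_dd^{-2}\lesssim1$, which suffices if $h\ge L/8$. If $h<L/8$, then $e_j=0$, and a contributing pair straddles $j$ and has one level in $I$. There are at most $hL$ such pairs of levels, all with $d\ge L/8$, and they contribute $O^*(h/L^2)$.
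\end{proof}

\begin{proof}[Proof of Theorem~\ref{all}]
For each coil let $u^j$ be the critical point given by Lemma~\ref{coil} with $\Psi=0$, its rows translated so that $u_1=u_{4m}=0$. Then $T_j^{-1/3}u^j$ is a critical point of $F_j=W+T_jq$. We work in the compact convex set
\[
\Omega=\Big\{\ \sum_{k\in I}\phi_k=0,\quad|\phi_j|\le\eta\ \text{ for all units},\quad\|T_j^{1/3}x^j-u^j\|\le m^{-7}\ \text{ for all coils}\ \Big\}.
\]
If a vector of length $2m$ has a zero entry, subtracting its mean retains at least $1/(2m)$ of its squared norm. Hence $\nabla^2(W+q)(u^j)\ge1/(5m)$ in our coordinates. The gaps of $u^j$ are at least $1/m$, so this Hessian changes by $O(m^5m^{-7})$ on the ball of radius $m^{-7}$. Thus, on $\Omega$,
\begin{equation}\label{convex}
\nabla^2F_j\ge T_j/(10m),\qquad\|x^j\|\lesssim\epsilon .
\end{equation}
We shall follow a critical point along the rotation invariant family
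\[
E^t=(1-t)\Big[E_{\rm far}(\phi,0)+\sum_{\rm coils}F_j(x^j)\Big]+t\tilde E,\qquad0\le t\le1 .
\]
At $t=0$ there is one, namely $\phi=0$, $x^j=T_j^{-1/3}u^j$.

We first estimate the derivatives on $\Omega$. For each term $Z=d\,(1+O^*(\eta))$, and in particular $R\neq0$. Consequently
\begin{align*}
DG[v]&=-f\big(\re v+O^*(\eta|v|)\big),\\
D^2G[v,v']&=\frac fd\big(\vartheta\re v\re v'-\im v\im v'+O^*(\eta|v||v'|)\big),
\end{align*}
with $\vartheta=2$ for pairs and $\vartheta=0$ for gravity. Write $\partial_j$ for the derivative in $\phi_j$ and $\nabla_j$ for the gradient in $x^j$. Mixed derivatives of $Z$ in two different units vanish, while
\begin{align*}
\partial_jZ&=in_j+O^*(\eta(n_j+e_j)),&\nabla_jZ&=O^*(\epsilon n_j+e_j),\\
\re\nabla_jZ&=-n_j\nabla q+O^*(\eta(\epsilon n_j+e_j)),&\nabla_j^2Z&=-n_j\nabla^2q+O^*(\eta n_j+e_j).
\end{align*}
As for $E_{\rm near}$, in the variables $u=T_j^{1/3}x^j$ the distance between two hinges of a row is $T_j^{-1/3}[(u_p-u_{p'})^2+O^*(\epsilon^2)]^{1/2}$. The error bound holds in $C^2$, and $|u_p-u_{p'}|\ge1/(2m)$. So replacing $E_{\rm near}$ by $\sum_jW(x^j)$ changes $\nabla_j$ by $O^*(\epsilon^3T)$ and $\nabla_j^2$ by $O^*(\epsilon^2T)$. Summing over terms with Lemma~\ref{sums}, we find, uniformly in $t$,
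\begin{align}
-\partial_j\partial_kE^t&=U_{jk}(1+O^*(\kappa))\ge\tfrac12U_{jk}&&(j\ne k),\label{d1}\\
\nabla_j\partial_kE^t&=O^*(V_{jk})&&(j\ne k),\label{d2}\\
\nabla_jE^t&=\nabla F_j+O^*(\kappa\epsilon T),\label{d3}\\
\nabla_j\nabla_kE^t&=\delta_{jk}\big(\nabla^2F_j+O^*(\kappa T)\big)+O^*(V_{jk}).\label{d4}
\end{align}
Also, at $\phi=0$ the modulus of $\partial_jG$ is at most $2f\,|\im(\bar Z(n_j\ell_j+\zeta_j))|/|Z|$, and only the $\zeta_i=O^*(\epsilon e_i)$ have imaginary parts. By \eqref{s2},
\begin{equation}\label{d5}
\partial_jE^t(0,x)=O^*(\epsilon LU_j^{\min}).
\end{equation}

Next we show that the Hessian is positive definite on $\Omega$, modulo rotations. Evaluate it on a variation $(\psi,\xi)$ of $(\phi,x)$. Rotation invariance means $\sum_k\partial_kE^t\equiv0$. Hence by \eqref{d1} the $\psi\psi$ part is at least $\frac14\sum_{j\ne k}U_{jk}(\psi_j-\psi_k)^2$, the sum running over ordered pairs. For the same reason the mixed part equals $2\sum_{j\ne k}(\psi_k-\psi_j)\,\xi^j\cdot\nabla_j\partial_kE^t$. By \eqref{d2} its modulus is at most
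\[
\frac18\sum_{j\ne k}U_{jk}(\psi_j-\psi_k)^2+\sum_j\|\xi^j\|^2\sum_{k\ne j}O^*(V_{jk}^2/U_{jk}).
\]
The last inner sum is $O^*(\kappa T)$, because $V_{jk}\lesssim U_{jk}$ and $\sum_kV_{jk}\lesssim\kappa T$. The errors in \eqref{d4} form a symmetric block matrix whose block norms have row sums $O^*(\kappa T)$, so its norm is $O^*(\kappa T)$. By \eqref{convex} the Hessian is therefore at least
\begin{equation}\label{hess}
\frac18\sum_{j\ne k}U_{jk}(\psi_j-\psi_k)^2+\sum_j\frac{T_j}{20m}\|\xi^j\|^2 .
\end{equation}

Finally we show that no critical point lies on the boundary of $\Omega$. At a critical point, \eqref{d3} and \eqref{convex} give $\|T_j^{1/3}x^j-u^j\|\lesssim\kappa$, which is less than $m^{-7}$ for large $N$. Integrating \eqref{d1} from $0$ to $\phi$ gives
\[
0=\partial_jE^t(0,x)+\sum_{k\ne j}\bar U_{jk}(\phi_j-\phi_k),\qquad\bar U_{jk}\ge\tfrac12U_{jk}.
\]
Take the $j$ for which $\phi_j$ is largest. All terms in the sum are then nonnegative, and those with $k\in I$ add up to at least $\frac12U_j^{\min}|I|\phi_j$. By \eqref{d5}, $\phi_j\lesssim\epsilon=\kappa\eta$. The smallest $\phi_j$ is treated in the same way, so $|\phi_j|<\eta$ for all $j$.

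The set of $t$ for which $E^t$ has a critical point in $\Omega$ is thus closed by compactness, and open by \eqref{hess} and the implicit function theorem. It contains $0$, and hence $1$. The coordinates $x^j$ are determined by the shape of the chain, so different orderings give different equilibria. Their number is at least $(cm)^{4mJ}\ge\tau^{aN/4}$.
\end{proof}

{\it The Role of Crossings.} The complementary uniqueness statement holds for arbitrary positive lengths, masses and charges. Without gravity it is the known consequence of \cite{CDR} mentioned in the introduction. Gravity can be included by regarding it as repulsion from a distant point.

\begin{proposition}
Suppose that in an equilibrium the chain is a simple arc and, if $g>0$, meets the upward vertical ray from the pivot only at the pivot. Then it is straight, and hangs vertically if $g>0$.
\end{proposition}

\begin{proof}
By \cite{CDR}, a simple planar polygonal arc which is not straight has a non-rigid infinitesimal motion which preserves the segment lengths and decreases no distance between hinges. Suppose the chain is not straight. Its hinges are then not collinear, so a motion which keeps all their distances stationary is rigid. For $g=0$ the motion above therefore lowers the energy to first order, a contradiction. For $g>0$, add a vertical segment of length $D$ above the pivot, apply the quoted result with that segment held fixed, and normalize the motion. A subsequential limit as $D\to\infty$ is a nonzero motion in which no distance decreases and no hinge rises. In equilibrium all distances and heights must then be stationary. So the motion is a rotation about the pivot which changes no height, and this is impossible. For a straight chain, the torque about the pivot vanishes only when it is vertical.
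\end{proof}

{\it Small Frequencies.} We return to the vibration spectrum, in the scaling of \cite{FR}.

\begin{theorem}\label{spec}
Let $l=\mu=1/N$ and $Q={\cal Q}/(N\sqrt{\log N})$, with fixed ${\cal Q}>0$ and $g\ge0$. For large $N$, each equilibrium constructed for Theorem~\ref{all} has at most $N(\log N)^{-c}$ eigenfrequencies below $N(\log N)^c$.
\end{theorem}

\begin{proof}
Consider the variations which fix all $\phi_j$, all $\ell_j$ (to first order), the means of all rows, and the first and last $\lceil\sqrt J\,\rceil$ coils. They form a subspace of codimension at most $L+3J+8m\lceil\sqrt J\,\rceil\le3N/m$. On it only the offsets move, so $\sum_k|\delta r_k|^2\le2\sum_j\|\xi^j\|^2$. By Lemma~\ref{coil}, \eqref{d4} and \eqref{rot}, the Hessian of $E$ there is at least $0.3\sum_jT_j\|\xi^j\|^2$. For the coils which move,
\[
T_j\ge(2m)^2\sum_{1\le s,s'\le\sqrt J}(2s+2s')^{-2}\ge cm^2\log N .
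\]
The unit of $\omega^2$ is $Q^2/(\mu l^3)={\cal Q}^2N^2/\log N$. By the min-max principle, all but at most $3N/m$ modes have $\omega\ge c{\cal Q}mN$. Since $m\ge\frac12(\log N)^a$, the claim follows.
\end{proof}

On the scale $\omega\sim N$, where the straight pendulum displays its low-frequency plateau, the limiting density of modes of these coiled states is thus identically zero. The plateau observed in \cite{FR} depends on the choice of equilibrium as well as on the couplings.

Our counts are lower bounds, and we have not optimized the constants; the proof gives a very large $N_0$. It also uses planarity, through the ordering of the rows. Whether the free chain has only $(\log N)^{O(N)}$ stable shapes remains an open problem.

\end{document}
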